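# Best-Case Performance Limits for Bidirectional BFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many networks, bidirectional breadth-first search finds a shortest path after exploring roughly $\sqrt n$ edges. Previous analyses ask when the search comes close to this cost. We ask how much faster it can be on the most favorable undirected, unweighted graph.

For any constant degree bound of at least three, the answer is $\Theta(\log n\cdot 2^{\sqrt{2\log_2 n}})$. Some trees achieve this cost for all pairs of vertices. Conversely, on every connected graph of bounded degree, every correct distance algorithm needs that many adjacency-list queries for almost all pairs. For bidirectional BFS, we determine the best case up to a constant factor for every degree bound between $3$ and $n/2$.

We then consider bounded-degree graphs whose search spaces grow by a factor between $b$ and $b^\lambda$ per step, for constants $b,\lambda>1$. Here the best exponent of the running time, taken over all $b$, is the reciprocal of $\sum_{i\ge0}\min\{1,\lambda/2^i\}$. In particular, for every $\varepsilon>0$ there are bounded-degree expanders in which every pair costs at most $n^\varepsilon$.

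**Keywords:** bidirectional BFS · expansion · lower bounds · distribution-free analysis

## 1 Introduction

Bidirectional BFS computes a shortest path by growing one search space around the start and one around the destination until the two touch. Its usual benchmark is the square root. Borassi and Natale [7] prove a running time of roughly $\sqrt n$ on random graphs whose degree distribution has finite variance. Alon et al. [1] obtain the same for most pairs in Ramanujan graphs, and show that no algorithm does substantially better on random regular graphs of constant degree.

Bläsius and Wilhelm [5] explain the speedup through deterministic properties of the search spaces. Suppose that the cost of consecutive exploration steps grows by a factor of at least $b$ and at most $b^+$, and let $\lambda=\log_b b^+$. If this growth lasts long enough from both sides, the search is sublinear. In the most favorable case of their guarantee [5, Theorem 2], the exponent approaches $\lambda/(\lambda+1)$. This equals $1/2$ for perfectly even growth and deteriorates as the growth becomes uneven.

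We study the other end of the range. Can uneven growth also help, and how small can the cost of a typical pair be in any graph? A star shows that the answer must depend on the maximum degree $\Delta$. It turns out that the square root can be beaten by far even for $\Delta=3$, but that polylogarithmic cost is then impossible.

**Intuition.** A search with budget $k$ reaches at most $k$ vertices. If each of them can in turn be reached from only about $k$ vertices, then each start meets at most about $k^2$ destinations. To beat the square root, a graph therefore needs hubs that lie in far more than $k$ search spaces.

Such hubs do not need high degree. Consider a rooted tree that branches evenly and has about $j^p$ vertices at depth $j$. Search from a vertex $v$ until the root is found. A vertex at depth $j$ is discovered only if it shares its ancestor at depth $j/2$ with $v$, which leaves about $2^p$ vertices per depth. A tree of depth $2^p$ thus has about $2^{p^2}$ leaves, while any two searches can meet at the root at cost about $2^{2p}$.

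The same observation limits all graphs. In a BFS tree around a hub, consider the vertices that reach the hub with budget $k$. The number of their ancestors grows by a factor of at most $k$ whenever the depth doubles. The best case is therefore governed by how often the depth can double. Expansion and short distances both restrict this number.

**Contribution.** We turn this argument into matching bounds in three settings.

1. *Arbitrary graphs* (Theorem 1). Let $3\le\Delta\le n/2$ and $y=\sqrt{2\log_2(n/\Delta)}$. Among connected graphs with $n$ vertices and degrees at most $\Delta$, the smallest average cost is
$$\Theta\left(\left\lceil \frac{y}{\log_2\Delta}\right\rceil\cdot y\cdot 2^y\right).$$
The lower bound holds for every start and all but a $2^{-y}$ fraction of the destinations. The upper bound holds for all pairs of a tree.

2. *Expanding search spaces* (Theorem 2). Suppose that degrees are bounded and that all search spaces grow by a factor between $b$ and $b^\lambda$, with the lower bound required only until their cost exceeds $\sqrt n$. Then almost all pairs cost at least $n^{1/F(\lambda)-o(1)}$, where $F(\lambda)=\sum_{i\ge0}\min\{1,\lambda/2^i\}$. For every $\lambda>1$, expanders with a sufficiently large constant $b$ come arbitrarily close to this exponent. For $\lambda\le2$ it equals $1/(\lambda+1)$, the mirror image of the exponent $\lambda/(\lambda+1)$ above.

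3. *Short distances* (Theorem 3). If a constant fraction of the pairs has distance at most $2r+1$, for a constant $r\ge2$, the smallest average cost has order $(n/\Delta)^{1/(1+\lceil\log_2r\rceil)}$. The matching graphs have polynomially large degrees. Thus $\sqrt{n/\Delta}$ is a true barrier up to distance five, and fails at distance six.

For bounded degree, the lower bounds of the first two settings extend to all algorithms that compute exact distances from adjacency-list queries (Theorem 4).

**Related work.** The closest work is [5], whose cost model and expansion parameters we use. Its lower bounds consist of specific hard instances, and those of [1] concern random graphs. We are not aware of an earlier lower bound of our kind, valid in every graph, or of an earlier study of the best case.

Bläsius and Fischbeck [3] observe costs below the square root in experiments on very heterogeneous networks. For scale-free random graphs, Cerf et al. [8] compute exact shortest paths in time $n^{1/2+o(1)}$. They and Mao [11] go below $\sqrt n$ for approximate shortest paths by using vertices of high degree. Our constructions concern exact paths, and the first two work with bounded degree.

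Haeupler et al. [9] show that bidirectional BFS is instance-optimal on unweighted multigraphs up to a factor of $O(\Delta)$. Bertram et al. [2] and Požar [12] study instance optimality on simple graphs. These results compare algorithms on a given instance, whereas we determine how small the optimal cost can be. Our extension to arbitrary algorithms uses the edge-switching argument of [9]. Finally, the occurrence of one point in many nearest-neighbor lists is known in data analysis as *hubness* [13]. Lemma 4 can be read as an extremal bound on hubness in unweighted graphs.

## 2 Preliminaries

Unless stated otherwise, graphs are simple, undirected, unweighted, and connected, with $n$ vertices and $m$ edges. The integer $\Delta\ge3$ is an upper bound on the degrees. Logarithms without a base are binary, and $\tilde\Omega$ hides factors polylogarithmic in $n$.

We write $\ell(v,i)$ for the *layer* of vertices at distance exactly $i$ from $v$, and $B(v,i)$ for the ball of vertices at distance at most $i$. The *volume* $\operatorname{vol}(A)$ of a vertex set is the sum of its degrees. A graph has *edge expansion at least $1$* if at least $|A|$ edges leave every set $A$ with $|A|\le n/2$.

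The $i$-th *exploration step* from $v$ finds $\ell(v,i)$ and costs $c_v(i)=\operatorname{vol}(\ell(v,i-1))$. This is the cost model of [5], except that we number the steps of each search from its own origin. Put $C_v(r)=\sum_{i=1}^r c_v(i)$. We have
$$|\ell(v,i)|\le c_v(i)\quad(i\ge1),\qquad |B(v,r)|\le C_v(r)+1. \tag{1}$$

A bidirectional BFS between $s$ and $t$ performs $d(s,t)$ steps, which an *alternation strategy* divides between the two sides. Every strategy costs at least
$$c_{\mathrm{opt}}(s,t)=\min\{C_s(a)+C_t(a') : a+a'=d(s,t)\}.$$
The *balanced* strategy always takes the cheaper of the two available steps, with arbitrary tie-breaking. Its cost is $c_{\mathrm{bi}}(s,t)$. We prove lower bounds for $c_{\mathrm{opt}}$ and upper bounds for $c_{\mathrm{bi}}$. For the latter, we use the observation behind [4, Theorem 3.2].

**Lemma 1.** *Let $d(s,t)\le a+a'$. Suppose that each of the first $a$ steps from $s$ and each of the first $a'$ steps from $t$ costs at most $X$. Then every step performed by the balanced search costs at most $X$.*

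*Proof.* Until the search stops, it has performed fewer than $a+a'$ steps. So it has performed fewer than $a$ steps from $s$ or fewer than $a'$ from $t$. One of the available steps thus costs at most $X$, and so does the cheaper one. ∎

## 3 Performance Limits for Bidirectional Search

Section 3.1 reduces the lower bounds to counting the vertices that can reach a hub. Sections 3.2 to 3.4 treat the three settings, and Section 3.5 turns to arbitrary algorithms. Two constructions are verified in the appendix.

### 3.1 Catchments and Basic Properties

For an integer $k\ge1$, we say that $v$ *reaches $h$ with budget $k$* if $C_v(d(v,h))<k$. This implies $d(v,h)<k$. By (1), each vertex reaches at most $k$ vertices. The *$k$-catchment* of $h$ is the set of vertices that reach $h$ with budget $k$. We write $R_k$ for the size of the largest $k$-catchment in the graph.

**Lemma 2.** *For every $s$, at most $kR_k$ vertices $t$ satisfy $c_{\mathrm{opt}}(s,t)<k$.*

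*Proof.* For such a $t$, both $s$ and $t$ reach a vertex $h$ at which the optimal searches meet. There are at most $k$ choices for $h$, and then at most $R_k$ for $t$. ∎

To study the catchment of $h$, fix a BFS tree rooted at $h$. Let $U$ be a nonempty set of vertices of the $k$-catchment, all of the same depth $r\ge1$. Let $T$ be the union of the tree paths from $h$ to $U$. Every vertex counts as its own ancestor and descendant. For $t\in U$ and $1\le j\le r$, let $q_j(t)$ be the number of vertices of $T$ at depth $j$ that descend from the ancestor of $t$ at depth $\lceil j/2\rceil$.

**Lemma 3.** *Every $t\in U$ satisfies $\sum_{j=1}^r q_j(t)\le k$. Moreover, for every integer $i\ge0$, a vertex of $T$ of depth at least $r/2^i$ has at most $k^i$ descendants in $U$.*

*Proof.* A vertex counted by $q_j(t)$ has distance at most $(r-\lceil j/2\rceil)+\lfloor j/2\rfloor\le r$ from $t$. Different values of $j$ count different vertices, so the sum is at most $|B(t,r)|\le k$.

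Every vertex of $T$ is an ancestor of some $t\in U$. Hence every vertex of $T$ at depth $\lceil j/2\rceil$ has at most $k$ descendants in $T$ at depth $j$. Applying this along the depths $\lceil r/2^i\rceil,\dots,\lceil r/2\rceil,r$ gives the second claim. ∎

**Overview of our Results.** Our bounds are expressed through the functions
$$\psi_\Delta(y)=\left\lceil\frac{y}{\log\Delta}\right\rceil y\,2^y$$
and, for $\lambda\ge1$,
$$F(\lambda)=\sum_{i\ge0}\min\left\{1,\frac{\lambda}{2^i}\right\}=1+\lfloor\log\lambda\rfloor+\frac{\lambda}{2^{\lfloor\log\lambda\rfloor}}.$$
The function $F$ is continuous, increasing, and unbounded, with $F(1)=2$.

Theorem 1 shows that the best-case cost is $\Theta(\psi_\Delta(y))$ for $y=\sqrt{2\log(n/\Delta)}$. To be accurate up to a constant factor, it uses the first claim of Lemma 3, which says that all depths share one budget. For Theorems 2 and 3 the second claim suffices. Theorem 4 replaces Lemma 2 by a version that holds for every algorithm.

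### 3.2 Arbitrary Graphs

We begin with a bound on catchments that assumes nothing but the degree bound.

**Lemma 4.** *Let $y\ge72$ be real and let $k\le2^{-13}\psi_\Delta(y)$. Then $kR_k\le\Delta\cdot2^{y^2/2-y}$.*

*Proof.* Put $w=\lceil y/\log\Delta\rceil$ and $M=2^{y+(y-12)^2/2}$. Then $\Delta^w\le\Delta2^y$. Also $w\le y$, and hence $k\le y^22^y\le2^{2y}$.

Fix $h$ and a BFS tree rooted at $h$. We show that the catchment has at most $\Delta^wk^2M$ vertices at each depth $r$. This is clear for $r\le w$. For $r>w$, group these vertices by their ancestor at depth $w$. There are at most $\Delta^w$ groups, so it suffices to show $|U|\le k^2M$ for each group $U$. If $r<2w$, Lemma 3 gives $|U|\le k$. Otherwise, let $p\ge1$ be the integer with $w2^p\le r<w2^{p+1}$.

We select a random element of $U$ by descending in $T$, as in the usual proof of Kraft's inequality, but along a random sequence of depths. Choose an integer $j_p$ uniformly from $(w2^{p-1},w2^p]$, and put $j_{i-1}=\lceil j_i/2\rceil$ for $i=p,\dots,1$. For each $i\ge1$, the depth $j_i$ is uniform on the $w2^{i-1}$ integers in $(w2^{i-1},w2^i]$.

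Since $j_0\le w$, the tree $T$ has exactly one vertex at depth $j_0$. Starting there, move to a uniformly random descendant in $T$ at depth $j_1$, then to one at depth $j_2$, and so on up to $j_p$. Finally, move to a uniformly random descendant in $U$. As $j_p>r/4$, the last move has at most $k^2$ options by Lemma 3.

Fix $t\in U$. Given the depths, the descent ends in $t$ with probability at least $k^{-2}\prod_{i=1}^p q_{j_i}(t)^{-1}$. Let
$$Y=\sum_{i=1}^p w2^{i-1}q_{j_i}(t).$$
By Lemma 3, $\mathbb E[Y]=\sum_{j=w+1}^{w2^p}q_j(t)\le k$. The inequality of arithmetic and geometric means gives
$$\prod_{i=1}^p q_{j_i}(t)\le\left(\frac{Y}{wp}\right)^p2^{-p(p-1)/2}.$$
Jensen's inequality gives $\mathbb E[Y^{-p}]\ge k^{-p}$. So the descent ends in $t$ with probability at least $k^{-2}(wp/k)^p2^{p(p-1)/2}$. These probabilities sum to $1$ over $t\in U$. Using $k\le wy2^{y-13}$, we obtain
$$|U|\le k^2\left(\frac{k}{wp}\right)^p2^{-p(p-1)/2}\le k^2\left(\frac yp\right)^p2^{p(y-12)-p^2/2}\le k^2M.$$
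The last step uses $(y/p)^p\le e^{y/e}\le2^y$ and $p(y-12)-p^2/2\le(y-12)^2/2$.

The catchment occupies at most $k$ depths. Therefore
$$kR_k\le k^4\Delta^wM\le\Delta\cdot2^{10y+(y-12)^2/2}=\Delta\cdot2^{y^2/2-2y+72}\le\Delta\cdot2^{y^2/2-y}.\qquad∎$$

The proof suggests what an optimal tree looks like. The terms of $Y$ should be equal, so the total branching between depths $j$ and $2j$ should be inversely proportional to $j$. We also have to keep the balanced search from running far beyond the root.

**Lemma 5.** *Let $3\le\Delta\le n/2$ and $y=\sqrt{2\log(n/\Delta)}$. There is a tree with $n$ vertices and degrees at most $\Delta$ in which $c_{\mathrm{bi}}(s,t)=O(\psi_\Delta(y))$ for all $s,t$.*

*Proof.* If $y$ is bounded by a constant, attach $\Delta$ paths of length at most $\lceil n/\Delta\rceil$ to a root. Each step up to the discovery of the root costs at most $4$, so Lemma 1 gives constant total cost. We may thus assume that $y$ is sufficiently large.

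*Construction.* Put $p=\lceil y\rceil$, $f=\lfloor\log(\Delta-1)\rfloor$, and $u=\lceil p/f\rceil\le p$. Since $f\ge\frac12\log\Delta$, we have $up2^p=O(\psi_\Delta(y))$.

An *arm* is a tree with one vertex at depth $1$ and all leaves at depth $u2^p$. For integers $0\le i<p$ and $0\le x<u$, call the depth $2^i(u+x)$ *special*. These depths are distinct. A vertex at special depth $2^i(u+x)$ has $2^{\lfloor(p-i+x)/u\rfloor}$ children, and all other inner vertices have one child. No vertex has more than $2^{\lceil p/u\rceil}\le2^f\le\Delta-1$ children. Hermite's identity gives
$$\sum_{x=0}^{u-1}\left\lfloor\frac{p-i+x}{u}\right\rfloor=p-i, \tag{2}$$
so an arm has $2^{p(p+1)/2}$ leaves.

Let $W=4u2^p$ and $z=\lceil\log W\rceil+2=O(p)$. A *brake* is a complete binary tree with its top vertex at depth $1$ and $2^z$ leaves at depth $z+1$.

Attach two brakes and $\Delta-2$ arms to a root. The arms have at least $(\Delta/3)2^{y^2/2}2^{p/2}\ge n$ vertices. The root and the brakes have at most $32W\le n$ vertices. Delete leaves from the arms, one at a time, until exactly $n$ vertices remain. Deleting leaves only shrinks the balls and layers that we bound next.

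*Searching up to the root.* Let $g(j)$ be the product of the numbers of children over the inner depths of an arm in $[j,2j)$. For each $x$, this interval contains at most one depth $2^{i'}(u+x)$, and $j\ge u2^i$ forces $i'\ge i$. By (2), we always have $g(j)\le2^p$, and $g(j)\le2^{p-i}$ if $j\ge u2^i$. Hence
$$\sum_{j=1}^{u2^p}g(j)\le u(p+1)2^p\qquad\text{and}\qquad\sum_{j\text{ special}}g(j)\le2u2^p. \tag{3}$$

Let $v$ be a vertex of an arm at depth $a$. Let $v'\in B(v,a)$ have depth $j'\ge1$, and let $j$ be the depth of the lowest common ancestor of $v$ and $v'$. From $d(v,v')=a+j'-2j\le a$ we get $j'\le2j$. So $v'$ descends from the ancestor of $v$ at depth $\lceil j'/2\rceil$, which leaves at most $g(\lceil j'/2\rceil)$ possibilities at depth $j'$. By (3),
$$|B(v,a)|=O(up2^p). \tag{4}$$

Now consider one layer $\ell(v,i)$ with $i\le a$. It contains at most one ancestor and at most $g(a)\le2^p$ descendants of $v$. For each of its other vertices, $j$ is special and determines $j'$, so each special $j$ contributes at most $g(j)$ vertices. By (3),
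$$|\ell(v,i)|\le1+2^p+2u2^p\le W. \tag{5}$$

If $v$ has depth $a$ in a brake, the same ancestor argument gives $|B(v,a)|\le1+(z+1)2^{(z+1)/2}\le W$. Thus the bounds $|B(v,a)|=O(up2^p)$ and $|\ell(v,i)|\le W$ hold for all vertices. In a tree, $c_v(i)\le|\ell(v,i-1)|+|\ell(v,i)|$. So each of the first $a$ steps from $v$ costs at most $2W$, and together they cost $O(up2^p)$.

*Searching beyond the root.* Let $s$ and $t$ have depths $a$ and $a'$. As $d(s,t)\le a+a'$, Lemma 1 shows that every performed step costs at most $2W$. One of the brakes does not contain $s$, and its leaves lie in $\ell(s,a+z+1)$. By (1), step $a+z+1$ from $s$ costs at least $2^z>2W$, so it is never performed. The search from $s$ therefore costs at most $C_s(a)+2Wz=O(up2^p)$. The same holds for $t$. ∎

Together, the two lemmas determine the best case.

**Theorem 1.** *There are absolute constants $\gamma,\Gamma>0$ such that the following holds for all $3\le\Delta\le n/2$, with $y=\sqrt{2\log(n/\Delta)}$.*

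*(a) In every graph with $n$ vertices and degrees at most $\Delta$, and for every $s$, at most $2^{-y}n$ vertices $t\ne s$ have $c_{\mathrm{opt}}(s,t)<\gamma\psi_\Delta(y)$.*

*(b) In some tree with $n$ vertices and degrees at most $\Delta$, all pairs have $c_{\mathrm{bi}}(s,t)\le\Gamma\psi_\Delta(y)$.*

*Proof.* For $y\ge72$, part (a) follows from Lemmas 2 and 4 with $k=\lfloor2^{-13}\psi_\Delta(y)\rfloor$, because $\Delta2^{y^2/2}=n$. For $y<72$, it holds once $\gamma$ is so small that $\gamma\psi_\Delta(y)\le1$. Part (b) is Lemma 5. ∎

For constant $\Delta$, we have $\psi_\Delta(y)=\Theta(\log n\cdot2^{\sqrt{2\log n}})$. The theorem also shows that the best graph for the average pair and the best graph for the worst pair have the same cost up to a constant factor.

### 3.3 Expanding Search Spaces

The trees above have long paths without branching, so they are far from the networks considered in [5]. We now impose the growth conditions of [5] at every vertex. A graph is *$(b,b^+)$-expanding up to $K$* if, for all $v$ and all $i\ge1$,

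- $c_v(i+1)\le b^+c_v(i)$, and
- $c_v(i+1)\ge b\,c_v(i)$ whenever $C_v(i)\le K$.

The minimum expansion limits the depth of a catchment. The maximum expansion limits its growth close to the hub.

**Lemma 6.** *Let $b>1$ and $\lambda\ge1$. If a graph is $(b,b^\lambda)$-expanding up to $K$, then every $k\le K$ satisfies*
$$kR_k\le\Delta\,(2+\log_bk)\,k^{F(\lambda)}.$$

*Proof.* Suppose that $t$ reaches $h$ with budget $k$, and let $r=d(t,h)\ge1$. Then $b^{r-1}\le c_t(r)<k$, so $r-1\le\log_bk$. The catchment of $h$ thus occupies at most $2+\log_bk$ depths.

Fix such a depth $r\ge1$, and put $J=\lfloor\log\lambda\rfloor$ and $j=\lceil r/2^J\rceil$. Since $j-1\le(r-1)/2^J$, we have
$$|\ell(h,j)|\le c_h(j)\le\Delta\,b^{\lambda(j-1)}\le\Delta\,k^{\lambda/2^J}.$$
By Lemma 3, each vertex of this layer has at most $k^J$ descendants at depth $r$ in the catchment. Each depth therefore contributes at most $\Delta k^{F(\lambda)-1}$ vertices. ∎

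To match this bound, we take a core of small diameter and attach a tree to each of its vertices. The trees branch at nearly the maximum rate close to the core, and more slowly further out. An expander on the leaves then enforces the minimum expansion. The proof is in Appendix A.1.

**Lemma 7.** *For all $\lambda>1$ and $\varepsilon>0$, there are constants $b>1$, $\Delta$, and $\eta>0$ and arbitrarily large graphs with degrees at most $\Delta$ that have the following properties. They are $(b,b^\lambda)$-expanding up to $\eta m$, they have edge expansion at least $1$, and all pairs satisfy $c_{\mathrm{bi}}(s,t)\le n^{1/F(\lambda)+\varepsilon}$.*

**Theorem 2.** *Fix $\lambda>1$.*

*(a) Fix $b>1$. In every graph that is $(b,b^\lambda)$-expanding up to $\sqrt n$, and for every $s$, all but $o(n)$ vertices $t$ have $c_{\mathrm{opt}}(s,t)=\tilde\Omega\big((n/\Delta)^{1/F(\lambda)}\big)$.*

*(b) For every $\varepsilon>0$, there are a constant $b>1$ and an infinite family of such graphs, with bounded degree and edge expansion at least $1$, in which all pairs have $c_{\mathrm{bi}}(s,t)\le n^{1/F(\lambda)+\varepsilon}$.*

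*Proof.* For (a), let $k=\lfloor(n/(\Delta\log^2n))^{1/F(\lambda)}\rfloor\le\sqrt n$. If $k=0$, the claim is trivial. Otherwise, Lemmas 2 and 6 leave $O(n/\log n)$ vertices $t$ with $c_{\mathrm{opt}}(s,t)<k$. Part (b) follows from Lemma 7, since $\eta m\ge\sqrt n$ for large $n$. ∎

As $F$ is unbounded, we obtain the following.

**Corollary 1.** *For every $\varepsilon>0$, there is an infinite family of bounded-degree expanders in which $c_{\mathrm{bi}}(s,t)\le n^\varepsilon$ for all pairs.*

### 3.4 Short Distances

Distances in many real-world networks are so short that the depth can double only a few times. This gives a polynomial bound without any assumption on expansion.

**Theorem 3.** *Fix an integer $r\ge2$ and let $J=1+\lceil\log r\rceil$.*

*(a) In every graph and for every $k$, at most $2(r+1)n\Delta k^J$ ordered pairs have both $d(s,t)\le2r+1$ and $c_{\mathrm{opt}}(s,t)<k$. Hence, if a constant fraction of the pairs has distance at most $2r+1$, the average cost is $\Omega((n/\Delta)^{1/J})$.*

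*(b) For every prime power $\kappa$ and every $\Delta\ge2\kappa+1$, there is a graph with degrees at most $\Delta$ and $n=\Theta(\Delta\kappa^J)$ that has the following property. Outside a set of $O(n/\Delta)$ vertices, all pairs have $d(s,t)\le2r$ and $c_{\mathrm{bi}}(s,t)=O((n/\Delta)^{1/J})$.*

*Proof of (a).* The optimal searches meet at a vertex $h$ within distance $r$ of $s$ or of $t$. At the price of a factor $2$, assume the latter. There are $n$ choices for $s$, at most $k$ for $h$, and $r+1$ for $d(h,t)$. If $t\ne h$, there are at most $\Delta$ choices for the ancestor of $t$ at depth $1$ in a BFS tree rooted at $h$. Since $1\ge r/2^{J-1}$, Lemma 3 leaves at most $k^{J-1}$ choices for $t$. ∎

Part (b) is proved in Appendix A.1.

### 3.5 Arbitrary Algorithms

We use the query model of [9], on simple unweighted graphs. An algorithm receives $n$, $s$, and $t$. At unit cost, it may ask for the degree of any vertex or for any entry of an adjacency list. It is *correct* if it outputs $d(s,t)$ with probability at least $0.9$ on every simple graph with degrees at most $\Delta$, connected or not. A correct algorithm may be tailored to one particular graph.

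The following counterpart of Lemma 2 rests on the edge switch of [9]. We leave three steps of slack so that the switched graph stays simple.

**Lemma 8.** *Fix a correct algorithm, a connected graph $G$, and a vertex $s$. For at most $\Delta^3kR_k$ vertices $t$, the expected number of queries on $(G,s,t)$ is less than $k/8$.*

*Proof.* If $k>2m$, then $R_k=n$ and there is nothing to show. Otherwise, consider such a vertex $t$. Call an edge *rare* if the probability that the algorithm reads it, from either end, is less than $1/4$. Fewer than $k/2\le m$ edges are not rare, so a rare edge exists.

Choose rare edges $uu'$ and $vv'$ that minimize $a=d(s,u)$ and $a'=d(t,v)$. No edge with an endpoint at distance less than $a$ from $s$ is rare. Hence $C_s(a)<k$, and likewise $C_t(a')<k$.

Suppose that $d(s,t)\ge a+a'+4$. Then $d(u,v)\ge4$, so the four endpoints are distinct and neither $uv$ nor $u'v'$ is an edge. Replace $uu'$ and $vv'$ by $uv$ and $u'v'$, using the same positions in the adjacency lists. The resulting graph $G'$ is simple and has the same degrees. Shortest paths from $s$ to $u$ and from $t$ to $v$ contain no rare edge, so $d_{G'}(s,t)\le a+a'+1<d_G(s,t)$.

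With probability at least $0.9-1/2$, the algorithm answers correctly on $G$ without reading either replaced edge. With the same random choices, it gives the same answer on $G'$. This contradicts correctness.

So $d(s,t)\le a+a'+3$. A shortest $s$–$t$ path therefore contains vertices $h$ and $h'$ with $d(h,h')\le3$ such that $s$ reaches $h$ and $t$ reaches $h'$ with budget $k$. There are at most $k$ choices for $h$. For $h'$ there are at most $1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\le\Delta^3$, and for $t$ at most $R_k$. ∎

**Theorem 4.** *Fix a correct algorithm, a connected graph with degrees at most $\Delta$, and a vertex $s$. For all but $o(n)$ vertices $t$, the expected number of queries is*

*(a) $\Omega(\psi_\Delta(y))$ with $y=\sqrt{2\log(n/\Delta)}$, provided that $\log\Delta=O(\sqrt{\log n})$;*

*(b) $\tilde\Omega\big((n/\Delta^4)^{1/F(\lambda)}\big)$, provided that the graph is $(b,b^\lambda)$-expanding up to $\sqrt n$ for constants $b,\lambda>1$.*

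*Proof.* For (a), put $y'=\sqrt{2\log(n/\Delta^4)}$ and $k=\lfloor2^{-13}\psi_\Delta(y')\rfloor$. By Lemmas 4 and 8, for large $n$ at most $2^{-y'}n$ destinations take fewer than $k/8$ queries. Since $y-y'=6\log\Delta/(y+y')=O(1)$, we have $k=\Omega(\psi_\Delta(y))$. For (b), repeat the proof of Theorem 2(a) with Lemma 8 in place of Lemma 2, and with $\Delta^4$ in place of $\Delta$ in the choice of $k$. ∎

The balanced search makes $O(c_{\mathrm{bi}}(s,t))$ queries for $s\ne t$. For bounded degree, running it on the trees of Lemma 5 is therefore optimal up to a constant factor, in average cost, among all choices of a connected graph and a correct algorithm.

## 4 Discussion

The ratio $\lambda=\log_bb^+$ enters the guarantee of [5] only as a loss. Theorem 2 shows that it also measures a possible gain, which arises when search spaces grow slowly at the periphery and quickly near the center. The gain has diminishing returns, since the best exponent decreases only like $1/\log\lambda$.

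Two questions remain open. First, Theorem 2(b) chooses $b$ depending on $\lambda$ and $\varepsilon$, so we do not determine the best exponent for a prescribed value such as $b=2$. Second, for large degrees our lower bound for arbitrary algorithms is weaker than the one for bidirectional BFS, and we do not know the best power of $\Delta$ in Lemma 8.

## A Appendix

### A.1 Omitted proofs

**Proof of Lemma 7.** We use two standard properties of random regular graphs. For every sufficiently large even $q$, there is an $\eta_0>0$ such that, for all sufficiently large $N$, some $q$-regular graph $H$ on $N$ vertices satisfies both of the following.

- **(E1)** Every set $A$ with $|A|\le\eta_0N$ has at least $q|A|/2$ neighbors.
- **(E2)** At least $4|A|$ edges leave every set $A$ with $|A|\le N/2$.

Each property holds with probability tending to $1$. See [10, Section 4.6] for (E1) and [6] for (E2).

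*Parameters.* Choose a rational $\mu\in(1,\lambda)$, not a power of two, with $1/F(\mu)<1/F(\lambda)+\varepsilon/2$. Let $J=\lfloor\log\mu\rfloor$. Choose a large even $q\ge42$ such that $Q=q^\mu$ is an integer, $3Q\le(q/7)^\lambda$, and $\log_q14<\varepsilon/2$. Put
$$b=q/7,\qquad\Delta=3Q,\qquad\eta=\eta_0/(2Q).$$
Let $r$ be a large integer such that $r_0=r/\mu$ and $r/2^{J+1}$ are integers. Note that $r/2^{J+1}<r_0<r/2^J$.

For integers $r_0\le x<2r$, define
$$\beta(x)=\min\{\mu,2^i\}\qquad\text{if } r/2^i\le x<r/2^{i-1}.$$
Then $\beta\ge1$ and $\beta(r_0)=\mu$. Given $r_0\le j\le r$, pick $1\le i\le J+1$ with $r/2^i\le j\le r/2^{i-1}$. We obtain
$$\sum_{x=j}^{2j-1}\beta(x)\le2^i\left(\frac{r}{2^{i-1}}-j\right)+2^{i-1}\left(2j-\frac{r}{2^{i-1}}\right)=r. \tag{6}$$

*Construction.* The vertices lie on levels $r_0,\dots,r$. Level $r_0$, the *core*, is the undirected de Bruijn graph on the words of length $2r_0$ over $Q$ letters. Two distinct words are adjacent if one arises from the other by deleting the first letter and appending a letter. The core has degrees at most $2Q$ and diameter at most $2r_0$.

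Each vertex on a level $x<r$ has $q^{\beta(x)}$ children of its own on level $x+1$. Call the resulting graph $G_0$, and call the vertices on level $r$ *leaves*. Their number $N$ satisfies
$$\log_qN=2r+Jr+\mu\left(\frac r{2^J}-\frac r\mu\right)=rF(\mu).$$
We obtain $G$ by adding a copy of $H$ on the leaves. The levels grow by a factor of at least $q$, so $N\le n\le4N/3$. All degrees lie between $q$ and $3Q$, and leaves have degree $q+1$. For every other vertex, at least a third of its neighbors are its children. For a vertex set $A$, we write $A_1$ for its leaves and $A_0=A\setminus A_1$.

*Expansion of the search spaces.* By (1), $c_v(i+1)\le3Q\,|\ell(v,i)|\le b^\lambda c_v(i)$.

Now suppose that $C_v(i)\le\eta m$. Let $A=B(v,i-1)$, so that $\operatorname{vol}(A)=C_v(i)$. Since $m\le2QN$, we have $|A_1|\le\eta_0N$. The ball $B(v,i)$ contains the children of $A_0$, whose volume is at least $(q/3)\operatorname{vol}(A_0)$. By (E1), it also contains leaves of total volume at least $(q/2)\operatorname{vol}(A_1)$. One of $A_0$ and $A_1$ has at least half the volume of $A$, so $C_v(i+1)\ge(q/6)C_v(i)$. Hence
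$$c_v(i+1)\ge(q/6-1)\,C_v(i)\ge b\,c_v(i).$$

*Edge expansion.* Let $|A|\le n/2$. If $|A_0|\ge2|A|/q$, then $A_0$ has at least $2|A|$ children, and at least $|A|$ of them lie outside $A$. Otherwise, $|A|/2\le|A_1|\le2N/3$. By (E2), the number of edges of $H$ leaving $A$ is then at least $4\min\{|A_1|,N-|A_1|\}\ge2|A_1|\ge|A|$.

*Cost.* We first count the paths of length $\tau\le r$ in $G_0$ that start at a given leaf. Such a path begins with a maximal ascent to some level $j\ge r-\tau$. After it, $z=j-(r-\tau)$ steps remain, where $0\le z\le\min\{j,\tau\}$.

- If $j>r_0$, all remaining steps descend. By (6) and $\beta\ge1$, we have $\sum_{x=j}^{j+z-1}\beta(x)\le r-(j-z)=\tau$. So there are at most $q^\tau$ continuations.
- If $j=r_0$, then $\mu z=r-\mu(r-\tau)\le\tau$. So there are at most $(3Q)^z\le(3q)^\tau$ continuations.

There are at most $\tau+1\le2^\tau$ values of $j$, and thus at most $(6q)^\tau$ such paths.

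Next, take a path of length $\tau\le r$ in $G$ that starts at a given leaf $u$, and cut it at every leaf it visits. Each piece starts at a leaf and is either an edge of $H$ or a path of $G_0$. Given its first vertex, a piece of length $\tau'\ge1$ can be chosen in at most $(6q)^{\tau'}+q\le(7q)^{\tau'}$ ways. There are at most $2^\tau$ sequences of piece lengths. Hence $|\ell(u,\tau)|\le(14q)^\tau$ and $|B(u,r)|\le2(14q)^r$.

If $v$ lies on level $a$ and $u$ is a leaf below it, then $B(v,a)\subseteq B(u,r)$. So each of the first $a$ steps from $v$ costs at most $6Q(14q)^r$. Vertices $s$ and $t$ on levels $a$ and $a'$ satisfy
$$d(s,t)\le(a-r_0)+2r_0+(a'-r_0)=a+a'\le2r.$$
Lemma 1 now gives $c_{\mathrm{bi}}(s,t)\le12rQ(14q)^r$. As $n\ge q^{rF(\mu)}$, this is at most $n^{(1+\log_q14)/F(\mu)+o(1)}$, and thus at most $n^{1/F(\lambda)+\varepsilon}$ for large $r$. ∎

**Proof of Theorem 3(b).** Take a projective plane of order $\kappa$. Its $\kappa^2+\kappa+1$ points form level $0$. Level $1$ consists of $\lfloor\Delta/(\kappa+1)\rfloor$ copies of each line, each adjacent to the $\kappa+1$ points of that line.

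Every vertex on level $1$ is the root of a tree that extends to level $r$. In these trees, a vertex on a level $j<r$ has $\kappa$ children if $j\in\{1,2,4,\dots\}$, and one child otherwise. There are $J-1$ branching levels, so $n=\Theta(\Delta\kappa^J)$. All degrees are at most $\Delta$. The exceptional set consists of the $O(\kappa^2)=O(n/\Delta)$ points.

Let $v$ lie on level $a\ge1$. The ball $B(v,a)$ consists of $\kappa+1$ points and of vertices in the tree of $v$. As in the proof of Lemma 5, those on level $j$ descend from the ancestor of $v$ on level $\lceil j/2\rceil$. The interval $[\lceil j/2\rceil,j)$ contains at most one power of two, so there are at most $\kappa$ of them. The edges with an endpoint in $B(v,a-1)$ form a tree on $B(v,a)$. Hence $C_v(a)\le2|B(v,a)|=O(\kappa)$.

Any two lines share a point. So vertices $s$ and $t$ on levels $a,a'\ge1$ have distance at most $a+a'\le2r$. By Lemma 1, $c_{\mathrm{bi}}(s,t)=O(\kappa)=O((n/\Delta)^{1/J})$. ∎
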